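# DIVERGENCE OF MANN-TYPE ALGORITHMS FOR STRICT PSEUDO-CONTRACTIONS IN \(L^p\), \(1<p<2\), AND IN NEARLY 2-UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let \(1<p<2\). In every infinite-dimensional \(L^p\) we construct a Browder–Petryshyn strict pseudo-contraction of a compact convex set, and a starting point, whose Mann iterates fail to converge weakly for every sequence of steps in \((0,1]\) bounded away from zero. A second example, on a closed subspace, has a fixed point and unbounded iterates. Thus the question of Marino and Xu has a negative answer in \(L^p\), even if the constant step may depend on the mapping. Unbounded iterates also occur in a uniformly convex space whose modulus of smoothness lies, near zero, below any prescribed \(\varphi\) with \(\varphi(t)/t^2\to\infty\). The examples also apply to the anchored algorithms of Zhou and Jeong, for anchor coefficients \(o(1/(n\log n))\) and suitable relaxation parameters.

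2020 Mathematics Subject Classification: 47J26, 47H09, 46B20.

Key words and phrases: strict pseudo-contraction, Mann iteration, modulus of smoothness, system of variational inequalities.

## 1. Introduction

All Banach spaces below are real. For a Banach space \(E\), let \(J\) be the normalized duality mapping, and put \(J_q(x)=\|x\|^{q-2}J(x)\), \(J_q(0)=0\). When \(E\) is smooth, \(J_q\) is the gradient of \(\|\cdot\|^q/q\). The modulus of smoothness is
\[
\rho_E(t)=\sup\{\tfrac12(\|x+z\|+\|x-z\|)-1:\ \|x\|=1,\ \|z\|\le t\},
\]
and \(E\) is \(q\)-uniformly smooth if \(\rho_E(t)=O(t^q)\) as \(t\to0\).

Let \(C\subset E\) be closed and convex, and let \(k>0\). A mapping \(A:C\to E\) is *\(k\)-inverse strongly accretive* (\(k\)-isa) if for all \(x,x'\in C\) there is \(j\in J(x-x')\) with
\[
\langle Ax-Ax',j\rangle\ge k\|Ax-Ax'\|^2. \tag{1.1}
\]
Such a mapping is \(1/k\)-Lipschitz. A mapping \(S:C\to C\) is a *\(k\)-strict pseudo-contraction* of Browder–Petryshyn type [2] if \(A=I-S\) is \(k\)-isa. We write \(S_\lambda=(1-\lambda)I+\lambda S\), so that Mann's iteration is \(x_{n+1}=S_{\lambda_n}x_n\).

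In Hilbert space, Marino and Xu [7] proved that this iteration converges weakly when \(S\) has a fixed point, under conditions that allow all small constant steps. They asked whether their theorem extends to uniformly convex spaces with a Fréchet differentiable norm, the setting of Reich's theorem [9] for nonexpansive mappings. Partial answers, with extra conditions on the norm or the steps, appear in [4,5,14]. Sipoş [10] showed that the condition of [14] is equivalent to 2-uniform smoothness.

In 2-uniformly smooth spaces, Zhou [13] obtained strong convergence of
\[
x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nS_{\lambda_n}x_n \tag{1.2}
\]
for small, slowly varying steps bounded away from zero. The coefficients satisfy
\[
\alpha_n+\beta_n+\gamma_n=1,\quad \alpha_n\to0,\quad \sum\alpha_n=\infty,\quad 0<\liminf\beta_n\le\limsup\beta_n<1. \tag{H}
\]
Results for \(q\)-uniformly smooth spaces were given by Osilike and Udomene [8], Zhang and Su [12], and Jeong [6]. For a system of variational inequalities, Jeong studied
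\[
x_1=u,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n[\delta Tx_n+(1-\delta)Q_CS_\lambda Q_CS_\mu x_n], \tag{1.3}
\]
where \(T\) is nonexpansive and \(Q_C\) is a sunny nonexpansive retraction. The arguments for general \(q\) rest on the inequality
\[
\langle Ax-Ax',J_q(x-x')\rangle\ge c\|Ax-Ax'\|^q. \tag{1.4}
\]

**Remark 1.1.** For \(q<2\), (1.4) is more restrictive than (1.1). Every nonexpansive mapping of \(L^q[0,1]\) satisfies (1.1), by 2-uniform convexity. Yet \(Sf=\int_0^1f\) violates (1.4). For \(x'=0\) and \(x=1+tg\), with \(g\) a Rademacher function, the two sides have orders \(t^2\) and \(t^q\). So (1.4) does not settle the problem for the original class in \(L^p\), \(1<p<2\).

We settle it negatively. To treat the algorithms together, consider
\[
x_1=u,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)\big[(1-t_n)x_n+t_nS_{\lambda_n}S_{\mu_n}x_n\big], \tag{1.5}
\]
where \(\alpha_n,t_n,\lambda_n,\mu_n\in[0,1]\). Put \(\sigma_n=t_n(\lambda_n+\mu_n)\) and \(\pi_n=t_n\lambda_n\mu_n\). We call the scheme *admissible* if
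\[
\inf_n(\sigma_n^2-2\pi_n)>0\qquad\text{and}\qquad \alpha_n\,n\log n\to0. \tag{1.6}
\]
Every Mann iteration with \(\inf\lambda_n>0\) is admissible: take \(\alpha_n=\mu_n=0\) and \(t_n=1\).

Theorem 3.1 gives a single mapping and a single starting point in \(L^p\), \(1<p<2\), for which all admissible schemes diverge. Theorem 3.2 gives divergence in spaces arbitrarily close to being 2-uniformly smooth. It follows that constant steps suffice on all closed convex subsets of an infinite-dimensional \(L^p\), \(1<p<\infty\), exactly when \(p\ge2\).

Two familiar facts enter the proof. An explicit step spirals outward on a rotation, as in the example of Chidume and Mutangadura [3] for a non-strict pseudo-contraction. A long Jordan block has approximate eigenvalues far from its spectrum [11].

We put two Euclidean norms on a slowly rotating Jordan block. Strong damping in the larger norm gives (1.1), while in the smaller norm the iterates keep their size for a long time. We then add many copies, in \(\ell_2\) for the larger norm and in \(\ell_p\) for the smaller one. Since \(p<2\), the smaller norm now dominates at the starting point. Its persistence is used to drive one additional scalar coordinate.

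## 2. Preliminaries

We recall two known results.

**Proposition 2.1.** ([9]; see [10, Theorem 2.3]) *Let \(E\) be uniformly convex and 2-uniformly smooth, and let \(S\) be a strict pseudo-contraction of a closed convex set \(C\subset E\) with a fixed point. For all sufficiently small \(\lambda>0\) and all \(x\in C\), the sequence \(S_\lambda^nx\) converges weakly to a fixed point.*

**Proposition 2.2.** *Let \(1<q<2\). A finite \(\ell_q\)-sum of Euclidean spaces embeds isometrically in \(L^q[0,1]\), by means of Gaussian variables. In \(L^q\) one has (see [1])*
\[
\|x+z\|^q+\|x-z\|^q\le2\|x\|^q+2\|z\|^q, \tag{2.1}
\]
\[
\|x+z\|^2+\|x-z\|^2\ge2\|x\|^2+2(q-1)\|z\|^2. \tag{2.2}
\]

The construction uses five lemmas.

**Lemma 2.1.** *Let \(1<q\le2\). Let \(A_\nu\) be \(k\)-isa self-mappings of smooth spaces \(X_\nu\), with \(A_\nu0=0\). Then \(A=(A_\nu)\) is a \(k\)-isa self-mapping of \((\sum X_\nu)_{\ell_q}\).*

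*Proof.* The Lipschitz bound shows that \(A\) is well defined. Put \(z=x-x'\), \(a=Ax-Ax'\) and \(D_\nu=\langle a_\nu,J_qz_\nu\rangle\). Then
\[
\|a_\nu\|^q\le(D_\nu/k)^{q/2}(\|z_\nu\|^q)^{1-q/2}.
\]
Since \(\sum D_\nu=\langle a,J_qz\rangle\), Hölder's inequality gives \(k\|a\|^2\le\langle a,J_qz\rangle\|z\|^{2-q}\). ∎

**Lemma 2.2.** *Given \(1<q<2\) and \(\varepsilon>0\), there is \(\eta\in(0,\frac12]\) with the following property. For finite sequences with \(\omega_{j+1}=\eta\omega_j>0\), \(s_j\ge0\) and \(\sum s_j^q\le1\),*
\[
\Big(\sum\omega_j^qs_j^q\Big)^{1/q}\le\max_j\omega_js_j+\Big(\varepsilon\sum\omega_j^2s_j^q\Big)^{1/2}.
\]

*Proof.* We may assume \(b=(\sum\omega_j^2s_j^q)^{1/2}>0\). With \(a_j=\omega_j/b\),
\[
\omega_j^qs_j^q\le\min\{\omega_j^q,\ b^2\omega_j^{q-2}\}\le b^q\min\{a_j,1/a_j\}^{2-q}.
\]
At most one \(a_j\) lies in \((\eta^{1/2},\eta^{-1/2})\). The other terms sum to at most \(2b^q\eta^{1-q/2}/(1-\eta^{2-q})\), which is at most \((\sqrt\varepsilon\,b)^q\) for small \(\eta\). ∎

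Put \(k_0=1/150\), and let \(\bar y\) denote the point of \([-1,1]\) nearest to \(y\in\mathbb R\).

**Lemma 2.3.** *Let \(1<q\le2\), let \(Y\) be smooth, and let \(B:Y\to Y\) be linear and \(\frac1{25}\)-isa. Put \(D(h)=\langle Bh,J_qh\rangle\). Suppose that \(F_\pm:Y\to[0,\infty)\) satisfy \(F_++F_-\le1\) and*
\[
\sum_\pm\big|F_\pm(h)^{1/q}-F_\pm(h')^{1/q}\big|^q\le\tfrac1{144}D(h-h'). \tag{2.3}
\]
*Define \(A(y,h)=(f(y,h),Bh)\), where*
\[
f(y,h)=y-\bar y+F_+(h)(\bar y-1)+F_-(h)(\bar y+1).
\]
*Then \(A\) is \(k_0\)-isa on \(\mathbb R\oplus_qY\).*

*Proof.* Let \(x=(y,h)\) and \(x'=(y',h')\). Put \(d=\|x-x'\|\), \(D=D(h-h')\), \(F=F_++F_-\) and \(q'=q/(q-1)\). The function \(f(\cdot,h)\) is continuous and piecewise linear, with slopes \(F(h)\) and \(1\). Hence
\[
f(y,h)-f(y',h')=\theta(y-y')+\xi,\qquad \tfrac12(F(h)+F(h'))\le\theta\le1,
\]
where \(\xi=\frac12[f(y,h)-f(y,h')+f(y',h)-f(y',h')]\). The mean value theorem for \(s\mapsto s^q\), Hölder's inequality and (2.3) give
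\[
|\xi|\le2\sum_\pm|F_\pm(h)-F_\pm(h')|\le2q(2\theta)^{1/q'}(D/144)^{1/q}\le\tfrac12\theta^{1/q'}D^{1/q}.
\]
With \(P=\theta|y-y'|^q+D\), it follows that
\[
\langle Ax-Ax',J_q(x-x')\rangle\ge P-|\xi||y-y'|^{q-1}\ge P/2.
\]

Put \(G=P^{1/2}d^{1-q/2}\). Then \(\theta|y-y'|\le G\) and \(\|B(h-h')\|\le5G\). Since \(D\le25d^q\), also \(|\xi|\le\frac12D^{1/q}\le\frac52G\). Therefore
\[
\|Ax-Ax'\|^2\le(17/2)^2Pd^{2-q}\le150\langle Ax-Ax',J(x-x')\rangle.\qquad∎
\]

For \(S=I-A\) and \(u=(0,w)\), the scheme (1.5) generates points \(x_n=(y_n,h_n)\) with
\[
h_1=w,\qquad h_{n+1}=\alpha_nw+(1-\alpha_n)R_n(B)h_n, \tag{2.4}
\]
where
\[
R_n(\zeta)=1-t_n+t_n(1-\lambda_n\zeta)(1-\mu_n\zeta)=1-\sigma_n\zeta+\pi_n\zeta^2.
\]

**Lemma 2.4.** *In Lemma 2.3, assume also that*
\[
\tfrac12F_\pm(h)\le F_\pm((I-\mu B)h)\le2F_\pm(h)\qquad(0\le\mu\le1). \tag{2.5}
\]
*Then \(S\) maps \([-1,1]\times Y\) into itself. For integers \(1\le a\le b\),*
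\[
1\mp y_{b+1}\le2\exp\Big(-\frac14\sum_{n=a}^b\sigma_nF_\pm(h_n)\Big)+\sum_{n=a}^b\big(\alpha_n+6F_\mp(h_n)\big).
\]

*Proof.* For \(|y|\le1\) and \(\lambda\in[0,1]\), the first coordinate \(\tilde y\) of \(S_\lambda(y,h)\) is a convex combination of \(y\), \(1\) and \(-1\). It satisfies
\[
1-\tilde y\le(1-\lambda F_+(h))(1-y)+2F_-(h).
\]
Apply this twice, using (2.5) and the inequality \((1-\lambda s/2)(1-\mu s)\le1-(\lambda+\mu)s/4\) for \(s\in[0,1]\). This gives
\[
1-y_{n+1}\le\big(1-\tfrac14\sigma_nF_+(h_n)\big)(1-y_n)+6F_-(h_n)+\alpha_n.
\]
Iteration proves the assertion for the upper signs. The other case is symmetric. ∎

**Lemma 2.5.** *Let \(X\) be finite-dimensional, and let \(A:X\to X\) be \(k\)-isa for two smooth norms \(\|\cdot\|_{(1)}\) and \(\|\cdot\|_{(2)}\). Then \(A\) is \(k\)-isa for their infimal convolution*
\[
\|x\|_{(0)}^2=\min\{\|x_1\|_{(1)}^2+\|x_2\|_{(2)}^2:\ x=x_1+x_2\}.
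\]

*Proof.* Let \(x-x'=z_1+z_2\) be an optimal decomposition. Differentiation shows that the duality mapping of the first norm at \(z_1\) and that of the second norm at \(z_2\) give the same functional \(j\). Then \(\langle x-x',j\rangle=\|x-x'\|_{(0)}^2\). By Cauchy–Schwarz, the norm of \(j\) dual to \(\|\cdot\|_{(0)}\) is at most \(\|x-x'\|_{(0)}\). Thus \(j\in J(x-x')\) for the new norm.

Write \(Ax-Ax'=a_1+a_2\), with \(a_1=Ax-A(x-z_1)\) and \(a_2=A(x'+z_2)-Ax'\). Then
\[
\langle Ax-Ax',j\rangle\ge k\big(\|a_1\|_{(1)}^2+\|a_2\|_{(2)}^2\big)\ge k\|Ax-Ax'\|_{(0)}^2.\qquad∎
\]

## 3. Main results

**Theorem 3.1.** *Let \(1<p<2\) and \(k>0\). Let \(E\) contain an isometric copy of \(\ell_p\), as every infinite-dimensional \(L^p\) does.*

(a) *There are a compact convex set \(C\subset E\), a \(k\)-strict pseudo-contraction \(S:C\to C\), a point \(u\in C\) and two distinct fixed points of \(S\) that are both norm cluster points of every admissible scheme (1.5). In particular, no admissible scheme starting at \(u\) converges weakly.*

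(b) *There are a closed subspace \(X\subset E\), isometric to a subspace of \(\ell_p\), a \(k\)-strict pseudo-contraction \(S:X\to X\) with \(S0=0\), and a point \(u\in X\) such that every admissible scheme (1.5) is unbounded.*

*Proof.* It suffices to treat \(k=k_0\). Indeed, for \(0<c\le1\), replacing \(S\) by \(S_c\) replaces \(k_0\) by \(k_0/c\), and multiplying \(\lambda_n,\mu_n\) by \(c\) preserves admissibility. By the Hahn–Banach theorem, (1.1) passes from a subspace to the ambient space, so we may work in subspaces of \(\ell_p\).

**(Step 1.) A finite-dimensional block.** Fix \(q\in(1,2)\) and \(\varepsilon\in(0,\frac12]\). Put \(K=20000\,\varepsilon^{-5}\), and let \(m\) be the least integer with \(\sqrt m\ge48Ke^{4K}\). These two numbers do not depend on \(q\).

Let \(N\) be the least integer with \(N^{1/q-1/2}\ge4^m\), and put \(r=\varepsilon N^{-1/q}\). Then
\[
4^m\le N^{1/q-1/2}\le2\cdot4^m,\qquad Nr^q=\varepsilon^q. \tag{3.1}
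\]
Take \(\eta\) from Lemma 2.2 and any integer \(L\ge2K\eta^{-2N}\). Put \(\omega_j=\eta^jL^{-2}\) for \(1\le j\le N\), so that \(2K\omega_j^{-2}\le L^5\).

Regard \(\mathbb C^m\) as a real space with its usual Euclidean norm \(|z|\) and with the second Euclidean norm
\[
|z|_*^2=\sum_{s=1}^m4^{m-s}|z_s|^2,\qquad |z|\le|z|_*\le2^m|z|.
\]
Denote the real inner products by \((\cdot,\cdot)\) and \((\cdot,\cdot)_*\). The shift \(Wz=(0,z_1,\dots,z_{m-1})\) has norm \(1\) for \(|\cdot|\) and norm \(\frac12\) for \(|\cdot|_*\). The vector \(v=m^{-1/2}(1,\dots,1)\) satisfies \(|v|=1\) and \(|v-Wv|=m^{-1/2}\). Define
\[
B_j=\mathrm i\,\omega_jI+\omega_j^2(\varepsilon I+2I-2W).
\]
For either norm, \(B_j\) has operator norm at most \(\frac65\omega_j\). Moreover,
\[
(B_jz,z)\ge\varepsilon\omega_j^2|z|^2,\qquad (B_jz,z)_*\ge\omega_j^2|z|_*^2. \tag{3.2}
\]
Consequently, for \(0\le\lambda\le1\),
\[
|(I-\lambda B_j)z|^2\le(1+2\omega_j^2)|z|^2,\qquad |(I-\lambda B_j)z|_*^2\le(1-\tfrac12\lambda\omega_j^2)|z|_*^2. \tag{3.3}
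\]

For \(h=(h^1,\dots,h^N)\in Y=(\mathbb C^m)^N\), set
\[
|h|_*^2=\sum_j|h^j|_*^2,\qquad \|h\|^q=|h|_*^q+\sum_j|h^j|^q,\qquad Bh=(B_jh^j)_j.
\]
Thus \((Y,\|\cdot\|)\) is a subspace of a finite \(\ell_q\)-sum of Euclidean spaces. Finally, put
\[
w=(rv,\dots,rv),\qquad F(h)=\frac{\varepsilon r^q}{1200}\sum_j\omega_j^2\min\{|h^j|/r,1\}^2.
\]
Then \(F(0)=0\) and \(0\le F\le L^{-4}\). Since \(|\mu B_jz|\le|z|/4\) for \(\mu\in[0,1]\), the function \(F\) satisfies (2.5).

**(Step 2.) The operator \(B\) is \(\frac18\)-isa, and**
\[
|F(h)^{1/q}-F(h')^{1/q}|^q\le\tfrac1{300}D(h-h'),\qquad D(h)=\langle Bh,J_qh\rangle. \tag{3.4}
\]

Put \(U(h)^2=\sum\omega_j^2|h^j|_*^2\) and \(V(h)^2=\varepsilon\sum\omega_j^2|h^j|^q\). Differentiating \(\|h\|^q/q\) and using (3.2), we get
\[
D(h)\ge|h|_*^{q-2}U(h)^2+V(h)^2>0\qquad(h\ne0). \tag{3.5}
\]
If \(\|h\|=1\), then \(|h|_*\le1\), so \(D\ge U^2+V^2\). Lemma 2.2 gives
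\[
\|Bh\|\le\tfrac65\Big[U+\Big(\sum\omega_j^q|h^j|^q\Big)^{1/q}\Big]\le\tfrac65(2U+V).
\]
Hence \(\|Bh\|^2\le8D(h)\), which proves the first assertion.

The function \(s\mapsto r\min\{s/r,1\}^{2/q}\) is 2-Lipschitz on \([0,\infty)\). By the triangle inequality in \(\ell_q\), the left side of (3.4) is therefore at most \(2^qV(h-h')^2/1200\). Now apply (3.5).

**(Step 3.) We have \(\|(I-B)^nw\|\le5\varepsilon\) for all \(n\ge0\).**

Let \(h=(I-B)^nw\). By (3.1) and (3.3),
\[
|h|_*\le|w|_*\le\sqrt N\,r\,2^m\le\varepsilon2^{-m},\qquad |h^j|\le r\min\{e^{n\omega_j^2},\,2^me^{-n\omega_j^2/4}\}.
\]
Thus \(|h^j|\le3r\) unless \(1<n\omega_j^2<4m\). There are at most \(1+\log_4(4m)\le m\) exceptional indices, and each satisfies \(|h^j|\le|h|_*\). Hence
\[
\|h\|\le(1+m)\varepsilon2^{-m}+3rN^{1/q}\le5\varepsilon.
\]

**(Step 4.) Persistence of the iterates.** Suppose that
\[
\sigma_n^2-2\pi_n\ge5\varepsilon\ \text{ for all }n,\qquad \sum_{n=L}^{L^5}\alpha_n\le\frac1{16}. \tag{3.6}
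\]
We claim that the sequence (2.4) satisfies
\[
\sum_{n=L}^{L^5}\sigma_nF(h_n)\ge4/\varepsilon. \tag{3.7}
\]

Fix \(j\), and write \(\omega=\omega_j\) and \(\zeta=\mathrm i\omega+\varepsilon\omega^2\). Define complex numbers by
\[
c_1=1,\qquad c_{n+1}=\alpha_n+(1-\alpha_n)R_n(\zeta)c_n.
\]
Since \(|R_n(\zeta)-1|\le3L^{-2}\), we have \(|c_L-1|\le(1+3L^{-2})^L-1\le\frac18\). Next,
\[
\operatorname{Re}R_n(\zeta)\ge1-(\sigma_n\varepsilon+\pi_n)\omega^2,\qquad \operatorname{Im}R_n(\zeta)=-\sigma_n\omega+2\pi_n\varepsilon\omega^3.
\]
As \(\sigma_n\le2\) and \(\pi_n\le1\), it follows that
\[
|R_n(\zeta)|^2\ge1+(\sigma_n^2-2\pi_n-4\varepsilon-8\varepsilon\omega^2)\omega^2\ge1.
\]
Therefore \(\min\{|c_{n+1}|,1\}\ge\min\{|c_n|,1\}-2\alpha_n\). By (3.6), \(|c_n|\ge\frac34\) for \(L\le n\le L^5\).

We now compare \(h_n^j/r\) with \(c_nv\) in the norm \(|\cdot|\). By (3.3), \(R_n(B_j)\) has norm at most \(1+2\omega^2\). The same bound holds for \(|R_n(\zeta)|\), so \(|c_n|\le(1+2\omega^2)^{n-1}\). Since \((B_j-\zeta)v=2\omega^2(v-Wv)\),
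\[
|(R_n(B_j)-R_n(\zeta))v|=|(-\sigma_n+\pi_n(B_j+\zeta))(B_j-\zeta)v|\le6\omega^2m^{-1/2}.
\]
The difference \(d_n=h_n^j/r-c_nv\) satisfies \(d_1=0\) and
\[
d_{n+1}=(1-\alpha_n)\big[R_n(B_j)d_n+c_n(R_n(B_j)-R_n(\zeta))v\big].
\]
For \(n\le2K\omega^{-2}\), induction gives
\[
|d_n|\le6n\omega^2e^{2n\omega^2}m^{-1/2}\le12Ke^{4K}m^{-1/2}\le\tfrac14.
\]

Thus \(|h_n^j|\ge r/2\) whenever \(L\le n\le2K\omega_j^{-2}\). There are at least \(K\omega_j^{-2}\) such integers, and all lie in \([L,L^5]\). Also \(\sigma_n\ge\varepsilon\), by (3.6). Summing over \(j\), we obtain
\[
\sum_{n=L}^{L^5}\sigma_nF(h_n)\ge\frac{\varepsilon^2KNr^q}{4800}\ge\frac{K\varepsilon^4}{4800}\ge\frac4\varepsilon.
\]

**(Step 5.) The block can be placed in \(\ell_q\).**

Regard \(Y\) as a subspace of \(L^q[0,1]\), by Proposition 2.2. Let \(P_s\) be the conditional expectation onto the dyadic intervals of length \(2^{-s}\). Then \(P_s\to I\) uniformly on the unit sphere of \(Y\). Since \(J_q\) is uniformly continuous on bounded sets,
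\[
D'(h):=\langle P_sBh,J_qP_sh\rangle\to D(h)
\]
uniformly on that sphere. By (3.5), \(D\) has a positive minimum there. So for large \(s\), the norm \(\|h\|'=\|P_sh\|\) satisfies
\[
\tfrac23\|h\|\le\|h\|'\le\|h\|,\qquad D'(h)\ge\tfrac12D(h).
\]

The space \(Y'=(Y,\|\cdot\|')\) is isometric to a subspace of \(\ell_q^{2^s}\), and \(D'\) is the function \(\langle Bh,J_qh\rangle\) computed in \(Y'\). By Step 2, \(B\) is \(\frac1{24}\)-isa on \(Y'\), and (3.4) holds with \(D'/150\) on the right. Thus the hypotheses of Lemmas 2.3 and 2.4 hold on \(Y'\) for \(F_+=F\) and \(F_-=0\). Steps 3 and 4 remain valid.

**(Step 6.) Proof of (b).**

For \(\nu\ge1\), take a block \((Y_\nu',B^{(\nu)},F_\nu,w_\nu)\) with \(q=p\), \(\varepsilon=\varepsilon_\nu=2^{-\nu}\) and any permitted \(L=L_\nu\). Necessarily \(L_\nu\ge2^\nu\). Since
\[
\sum_{n=L}^{L^5}\frac1{n\log n}\le1+\log5,
\]
every admissible scheme satisfies
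\[
\sum_{n=L_\nu}^{L_\nu^5}\alpha_n\to0\qquad(\nu\to\infty). \tag{3.8}
\]
In particular, it satisfies (3.6) for all large \(\nu\).

Let \(A_\nu\) be the mapping of Lemma 2.3 on \(X_\nu=\mathbb R\oplus_pY_\nu'\), with \(F_+=F_\nu\) and \(F_-=0\). Then \(A_\nu0=0\). On \(X=(\sum X_\nu)_{\ell_p}\subset\ell_p\), define
\[
(Ax)_\nu=\nu A_\nu(x_\nu/\nu),\qquad S=I-A,\qquad u_\nu=(0,\nu w_\nu). \tag{3.9}
\]
By Lemma 2.1, \(S\) is a \(k_0\)-strict pseudo-contraction with \(S0=0\). By Step 3, \(u\in X\).

The \(\nu\)-th component of (1.5) is \(\nu\) times the sequence generated by \(I-A_\nu\) from \((0,w_\nu)\). For large \(\nu\), Lemma 2.4 and (3.7) show that the scalar coordinate of the latter sequence, at time \(L_\nu^5+1\), is at least
\[
1-2e^{-1/\varepsilon_\nu}-\tfrac1{16}\ge\tfrac12.
\]
Hence \(\|x_{L_\nu^5+1}\|\ge\nu/2\), which proves (b).

**(Step 7.) Proof of (a).**

We use the same blocks, but now choose the \(L_\nu\) recursively. Write \(h_{n,l}\) for the sequence (2.4) in block \(l\). Call a scheme *\(\nu\)-regular* if \(\sigma_n^2-2\pi_n\ge5\varepsilon_\nu\) and \(\alpha_n\le\nu/n\) for all \(n\). Every admissible scheme is \(\nu\)-regular for all large \(\nu\).

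Suppose that the blocks \(l<\nu\) have been chosen, and let \(\omega\) be the least of their frequencies \(\omega_j\). For a \(\nu\)-regular scheme, (3.3) shows that \(R_n(B^{(l)})\) has norm at most \(1-\sigma_n\omega^2/8\) for \(|\cdot|_*\). Therefore
\[
|h_{n+1,l}|_*\le(1-\varepsilon_\nu\omega^2/8)|h_{n,l}|_*+\frac\nu n|w_l|_*.
\]
It follows that
\[
|h_{n,l}|_*\le M_\nu/n\qquad(l<\nu,\ n\ge1), \tag{3.10}
\]
where \(M_\nu\) depends only on \(\nu\) and the earlier blocks. Each \(F_l(h)\) is bounded by a constant times \(|h|_*^2\). We can therefore choose \(L_\nu\ge2^\nu L_{\nu-1}^2\) so large that, for every \(\nu\)-regular scheme,
\[
\sum_{n\ge L_\nu}\sum_{l<\nu}F_l(h_{n,l})\le\varepsilon_\nu.
\]
For \(l>\nu\) we have \(F_l\le L_l^{-4}\le2^{-l}L_\nu^{-5}\). Thus every \(\nu\)-regular scheme satisfies
\[
\sum_{n=L_\nu}^{L_\nu^5}\sum_{l\ne\nu}F_l(h_{n,l})\le2\varepsilon_\nu. \tag{3.11}
\]

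On \(Z=(\sum Y_\nu')_{\ell_p}\), put \(B=(B^{(\nu)})\), \(w=(w_\nu)\), and
\[
F_+(z)=\sum_{\nu\text{ even}}F_\nu(z_\nu),\qquad F_-(z)=\sum_{\nu\text{ odd}}F_\nu(z_\nu).
\]
The operator \(B\) is \(\frac1{25}\)-isa by Lemma 2.1, and \(F_++F_-\le\sum L_\nu^{-4}\le1\). Condition (2.3) follows from Step 5 and the triangle inequality in \(\ell_p\). Condition (2.5) holds term by term. Lemma 2.3 now gives a \(k_0\)-strict pseudo-contraction \(S=I-A\) of \(\mathbb R\oplus_pZ\subset\ell_p\).

Let \(C_\nu\) be the closed convex hull of \(\{(I-B^{(\nu)})^nw_\nu:n\ge0\}\). It is compact and invariant under \(I-B^{(\nu)}\). It contains \(0\) by (3.3), and it lies in the ball of radius \(5\cdot2^{-\nu}\) about \(0\) by Step 3. Hence
\[
C=[-1,1]\times\prod_\nu C_\nu
\]
is compact, convex and \(S\)-invariant. It contains \(u=(0,w)\) and the fixed points \((\pm1,0)\).

Let \(x_n=(y_n,h_n)\) be generated by an admissible scheme. By (3.10), each block of \(h_n\) tends to zero, so \(h_n\to0\) by compactness. For large \(\nu\), Lemma 2.4, (3.7) and (3.11) give
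\[
0\le1-(-1)^\nu y_{L_\nu^5+1}\le2e^{-1/\varepsilon_\nu}+12\varepsilon_\nu+\sum_{n=L_\nu}^{L_\nu^5}\alpha_n.
\]
The right side tends to zero by (3.8). Both \((1,0)\) and \((-1,0)\) are therefore norm cluster points. ∎

The next theorem shows that an arbitrarily small loss in the order of smoothness permits divergence.

**Theorem 3.2.** *Let \(k>0\), and let \(\varphi:(0,1]\to(0,\infty)\) satisfy \(\varphi(t)/t^2\to\infty\) as \(t\to0\). There is a uniformly convex space \(E\) that is \(q\)-uniformly smooth for every \(q\in(1,2)\) and satisfies \(\rho_E(t)\le\varphi(t)\) for all small \(t\), with the following property. For some \(k\)-strict pseudo-contraction \(S:E\to E\) with \(S0=0\) and some \(u\in E\), every admissible scheme (1.5) is unbounded.*

*Proof.* As before, take \(k=k_0\). After decreasing \(\varphi\), we may assume that \(\varphi(t)\le t^2\log(e/t)\). The bound on \(\rho_E\) will then imply \(q\)-uniform smoothness for every \(q<2\).

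**(Step 1.) A third norm on a block.** Take a block \((Y,B,F,w)\) from Step 1 of the preceding proof, with its original norm. Put \(\Lambda=2\cdot4^m/\varepsilon\), which does not depend on \(q\). By (3.1),
\[
|h|_*\le\|h\|\le\Lambda|h|_*,\qquad r^{q-2}\le\Lambda^2.
\]
By (3.2), \(B\) is also \(\frac1{25}\)-isa for the Euclidean norm \(\Lambda|\cdot|_*\). The triangle inequality in \(\ell_2\) gives
\[
|F(h)^{1/2}-F(h')^{1/2}|^2\le\frac{r^{q-2}}{1200}U(h-h')^2\le\frac{\Lambda^2}{1200}\big(B(h-h'),h-h'\big)_*.
\]
So Lemma 2.3, with \(F_+=F\) and \(F_-=0\), applies both with exponent \(q\) and with exponent \(2\). The resulting mapping \(A\) is the same in both cases. It is \(k_0\)-isa for each of the norms
\[
\|(y,h)\|_{(1)}=(|y|^q+\|h\|^q)^{1/q},\qquad \|(y,h)\|_{(2)}=(y^2+\Lambda^2|h|_*^2)^{1/2}.
\]
By Lemma 2.5, it is \(k_0\)-isa for \(\|\cdot\|_{(0)}\). From \(\|x\|_{(1)}\le\sqrt2\|x\|_{(2)}\) and \(\|x\|_{(2)}\le\Lambda\|x\|_{(1)}\), we get
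\[
\|x\|_{(0)}\le\|x\|_{(1)}\le\sqrt3\|x\|_{(0)},\qquad \|x\|_{(2)}\le\sqrt3\Lambda\|x\|_{(0)}. \tag{3.12}
\]

**(Step 2.) Smoothness of this norm.** Put
\[
\Delta(x,z)=\|x+z\|_{(0)}^2+\|x-z\|_{(0)}^2-2\|x\|_{(0)}^2,
\]
and let \(x=x_1+x_2\) be an optimal decomposition. Adding \(\pm z\) to \(x_2\) gives
\[
\Delta(x,z)\le2\|z\|_{(2)}^2\le6\Lambda^2\|z\|_{(0)}^2. \tag{3.13}
\]

For a second estimate, put \(a=\|x_1\|_{(1)}\), \(b=\|z\|_{(1)}\) and \(a_\pm=\|x_1\pm z\|_{(1)}\). By (2.1), \((a_++a_-)/2\le(a^q+b^q)^{1/q}\). Also \(|a_+-a_-|\le2b\). Using the mean value theorem for \(s\mapsto s^{2/q}\), we obtain
\[
a_+^2+a_-^2\le2(a^q+b^q)^{2/q}+2b^2\le2a^2+4a^{2-q}b^q+6b^2.
\]
If \(\tau>0\) and \(\tau^{q-2}\le2\), then \(a^{2-q}b^q\le2(\tau^2a^2+b^2)\). Adding \(\pm z\) to \(x_1\) and using (3.12) therefore gives
\[
\Delta(x,z)\le8\tau^2\|x\|_{(0)}^2+42\|z\|_{(0)}^2. \tag{3.14}
\]

**(Step 3.) The space and the mapping.** Let \(\Lambda_\nu\) correspond to \(\varepsilon_\nu=2^{-\nu}\). Choose \(\tau_\nu\in(0,1)\) such that \(\varphi(t)\ge2\Lambda_\nu^2t^2\) for \(t\le\tau_\nu\). Then choose \(q_\nu\in[\frac32,2)\) with \(\tau_\nu^{q_\nu-2}\le2\). Let \(X_\nu\) be \(\mathbb R\times Y\) with the norm \(\|\cdot\|_{(0)}\), for a block with parameters \(\varepsilon_\nu\) and \(q_\nu\). Set \(E=(\sum X_\nu)_{\ell_2}\).

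Let \(x,z\in E\), with \(\|x\|=1\) and \(\|z\|\le t\le1\). Use (3.13) in the blocks with \(\tau_\nu\ge t\), and (3.14) in the others. Summation gives
\[
\|x+z\|^2+\|x-z\|^2-2\le3\varphi(t)+50t^2.
\]
Hence \(\rho_E(t)\le\frac14(3\varphi(t)+50t^2)\le\varphi(t)\) for small \(t\).

By (2.2) and the parallelogram law, both \(\|\cdot\|_{(1)}\) and \(\|\cdot\|_{(2)}\) satisfy
\[
\|x+z\|^2+\|x-z\|^2\ge2\|x\|^2+\|z\|^2.
\]
This inequality passes to \(\ell_2\)-sums and to quotients. Each \(X_\nu\) is a quotient of the \(\ell_2\)-sum of its two original normed spaces. So the inequality holds in \(E\), and \(E\) is uniformly convex.

Define \(S\) and \(u\) by (3.9). Lemma 2.1, with exponent \(2\), shows that \(S\) is a \(k_0\)-strict pseudo-contraction. By (3.12) and the argument of Step 6 above, \(u\in E\), and every admissible scheme satisfies \(\|x_{L_\nu^5+1}\|\ge\nu/(2\sqrt3)\) for all large \(\nu\). ∎

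**Remark 3.1.** In Theorem 3.1(a), \(h_n\to0\) implies \(x_n-Sx_n\to0\). Thus compactness and asymptotic regularity together do not restore convergence.

## 4. Applications

Say that \(E\) has the *constant-step property* if, for every strict pseudo-contraction \(S\) of a closed convex set \(C\subset E\) with a fixed point, there is \(\lambda\in(0,1]\) such that \(S_\lambda^nx\) converges weakly for every \(x\in C\).

**Theorem 4.1.**

(a) *Let \(1<p<\infty\). An infinite-dimensional \(L^p\) has the constant-step property if and only if \(p\ge2\). This remains true if only compact convex sets are considered. It also remains true if, on closed convex sets, weak convergence is replaced by boundedness.*

(b) *Let \(\varphi:(0,1]\to(0,\infty)\), with \(\varphi(t)/t^2\) nonincreasing. All uniformly convex spaces with \(\rho_E(t)=O(\varphi(t))\) have the constant-step property if and only if \(\varphi(t)=O(t^2)\).*

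*Proof.* The spaces \(L^p\), \(2\le p<\infty\), are uniformly convex and 2-uniformly smooth. So Proposition 2.1 gives all the positive assertions. The negative assertions in (a) follow from Theorem 3.1. In (b), if \(\varphi(t)/t^2\) is unbounded, then it tends to infinity as \(t\to0\), and Theorem 3.2 applies. ∎

In particular, the theorem of Marino and Xu does not extend to uniformly convex spaces with a Fréchet differentiable norm, for any range of constant steps. We finally turn to the anchored algorithms.

**Theorem 4.2.** *Let \(1<q<2\) and \(k>0\). Set*
\[
\alpha_n=\frac1{(n+16)\log(n+16)\log\log(n+16)},\qquad \beta_n=\frac{1-\alpha_n}4,\qquad \gamma_n=\frac{3(1-\alpha_n)}4.
\]
*These coefficients satisfy* (H). *There are a uniformly convex, \(q\)-uniformly smooth space \(E\), a \(k\)-strict pseudo-contraction \(S:E\to E\) with \(S0=0\), and a point \(x_1=u\) such that:*

(a) *the sequence (1.2) is unbounded for all steps \(\lambda_n\in(0,1]\) with \(\inf\lambda_n>0\);*

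(b) *the sequence (1.3), with \(C=E\), \(Q_C=T=I\) and \(\delta=\frac14\), is unbounded for all \(\lambda,\mu\in(0,1]\).*

*Proof.* The integral test gives \(\sum\alpha_n=\infty\), and the other conditions in (H) are immediate. Also \(\alpha_nn\log n\to0\). Take for \(E\) the subspace of \(\ell_q\) given by Theorem 3.1(b), with the corresponding \(S\) and \(u\).

The sequence (1.2) is (1.5) with \(t_n=\frac34\) and \(\mu_n=0\), so it is admissible. The sequence (1.3) is (1.5) with \(t_n=\frac9{16}\). It is admissible because
\[
\sigma_n^2-2\pi_n\ge t_n(t_n-\tfrac12)(\lambda+\mu)^2=\tfrac9{256}(\lambda+\mu)^2>0.\qquad∎
\]

In (b), the point \(0\) is a common fixed point of \(T\) and \(S_\lambda S_\mu\), and \((0,0)\) solves the system of variational inequalities of [6]. Hence the inequality (1.4) used in the proof of [6, Theorem 3.1] cannot be replaced by (1.1), however small the steps are.

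**Remark 4.1.** The mappings of Theorem 3.1 are defined on compact convex subsets and closed subspaces of \(L^p\). We do not know whether such an example exists on the whole of \(L^p\). Our results also make no assertion about schemes that violate (1.6), such as those with vanishing steps or with \(\alpha_n=1/n\).
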